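# MULTIUSER OPTIMIZATION: THE PRICE OF UNCOORDINATED STEPLENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed primal-dual method for *multiuser optimization*, users take gradient steps in their own decisions while an operator prices the coupling constraints. When users keep choosing new steplengths from a broadcast range, the known contraction estimate requires that range to shrink with the regularization. We ask what the method delivers when the range stays wide and the iterates need not converge. We consider convex resource sharing problems, with nonnegative decisions and nondecreasing utilities, congestion cost and constraint functions, and an operator whose steplength is constant. Let $\kappa$ be the ratio of the endpoints of the range. Without a congestion cost, and in the limit of small steplengths and regularization, the long-run average allocation is feasible and the long-run average utility is at least $1/\kappa^2$ of the optimum, whatever the users choose. This constant is exact, even for three users and two links. We also obtain sharp bounds with a congestion cost, and for logarithmic utilities without one. Tightness follows from a description of the allocations at which steplength choices can hold a rate allocation network, once a user of negligible size and its private link are added. Up to the endpoints of the interval, these are the optima obtained by multiplying each utility by a factor between $1/\kappa$ and $\kappa$. If constraint coefficients of both signs are allowed, no positive fraction of the optimum is guaranteed for any $\kappa>1$.

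## 1. Introduction.

This paper concerns the long-run performance of a distributed method for sharing resources among $N$ users. User $i$ selects $x_i$ from a set $X_i$ and receives a concave utility $U_i(x_i)$ that it alone knows. The users interact through a convex congestion cost $c$ and convex constraint functions $d_j$, and the system problem is

$$
\begin{aligned}
\text{maximize}\quad & U(x)-c(x),\qquad U(x)=\sum_{i=1}^N U_i(x_i),\\
\text{subject to}\quad & d_j(x)\le 0,\quad j=1,\dots,m,\\
& x\in X=X_1\times\dots\times X_N .
\end{aligned}\tag{1.1}
$$

Rate allocation in a communication network [8] is the standard instance.

Koshal, Nedić and Shanbhag [9] solve a regularization of (1.1) by a primal-dual gradient method in which the users need not agree on a steplength. A range $[\alpha,\kappa\alpha]$ is broadcast and each user chooses within it. Their contraction estimate [9, Theorem 3.5] concerns a single step, so it allows a new choice at every iteration. However, it gives a contraction only if $\kappa<1+\mu/L$, where $\mu$ is the smaller regularization parameter and $L$ is a Lipschitz constant of the primal-dual map. The admissible range thus closes as the regularization is removed.

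Other convergence results restrict how the steplengths vary in time. They may be unequal but constant [10, 12], change by summable amounts [3], or diminish in a partially coordinated way [5, 7]. Hendrickson and Hale [4] allow totally asynchronous updates under diagonal dominance, and obtain an additive error that grows with the dimension. Nedić and Ozdaglar [11] bound the error of averaged iterates without regularization, using a common steplength. Treating steplength variation as a gradient error in that analysis costs $\kappa-1$ times a gradient bound times a diameter. This can exceed the optimal value however close $\kappa$ is to one.

We ask a different question: *if $\kappa$ is fixed and the method is allowed not to converge, how much of the optimal utility does it still deliver?* For resource sharing problems (Assumptions 1 and 2 below) and a constant dual steplength, we prove the following. Errors that vanish with the steplengths and the regularization are omitted here.

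1. The long-run average of $\kappa U-c$ is at least the optimal value of $U/\kappa-c$, and the average allocation is feasible. Neither occurrence of $\kappa$ can be reduced. When $c=0$, the worst-case efficiency is exactly $1/\kappa^2$.
2. For scalar users with logarithmic utilities and $c=0$, we find the exact worst-case loss. It is of second order in $\kappa-1$.
3. Steplength choices can hold a rate allocation network near any maximizer of $\sum_i\theta_iU_i$ with $1/\kappa<\theta_i<\kappa$, after one negligible user and its private link are added. Conversely, any allocation that can be held in this way is such a maximizer with $1/\kappa\le\theta_i\le\kappa$.

The third result may be unexpected, since steplengths do not affect the fixed points of the method. The mechanism is that a small oscillating user turns the prices into short pulses. A user that takes long steps between pulses and short steps during them responds to $1/\kappa$ of the average price. A user that does the opposite responds to $\kappa$ times the average price.

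We know of no earlier multiplicative guarantee for this method under persistent steplength variation. The closest result in form is due to Tang, Wei, Low and Chiang [17]. They show that protocols reacting to different congestion signals have equilibria that maximize weighted utility, and they bound the loss by the ratio of the weights. There the heterogeneity changes the equilibrium equations, as does the strategic behavior studied by Johari and Tsitsiklis [6]. Here those equations are unchanged.

Our guarantee starts from the basic inequalities of [11]. It uses them in the manner of price of anarchy arguments for no-regret play [1, 13, 16]. Switching between two steplengths to steer gradient play goes back to Bowling and Veloso [2], and Shugart and Altschuler [14] use designed steplength schedules to make descent-ascent converge. In our constructions such control keeps the iterates away from the solution.

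Section 2 states the model. Section 3 proves the guarantees and Section 4 gives the matching constructions. Section 5 applies them to a shared link, and Section 6 concludes.

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, $\Pi_X$ is the projection on $X$, and $a_+=\max\{a,0\}$. For a sequence $\{a^k\}$ we write $\langle a\rangle_K=\frac1K\sum_{k=0}^{K-1}a^k$.

## 2. Problem Formulation.

We use two assumptions on problem (1.1). The first gives convexity and makes the idle system strictly feasible.

**Assumption 1.** *Each $X_i\subset\mathbb R^{n_i}_+$ is compact, convex and contains $0$. The functions $U_i$, $c$ and $d_j$ are continuously differentiable. Each $U_i$ is concave with $U_i(0)=0$, the functions $c$ and $d_j$ are convex, and $d_j(0)<0$ for all $j$.*

The second says that more activity brings more utility and consumes more resources.

**Assumption 2.** *The gradients of $U$, $c$ and every $d_j$ are componentwise nonnegative on $X$.*

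We write $d=(d_1,\dots,d_m)^T$ and let $M_x$ be the diameter of $X$. When $c=0$, we denote the optimal value by $U^*$.

**Example 1.** *A* network problem *has scalar users with $X_i=[0,\bar x_i]$, $\bar x_i>0$ and $U_i'>0$ on $X_i$. It has $c=0$ and $d(x)=Ax-b$, where $A\ge0$ and $b>0$. The entry $A_{ji}$ is the load that a unit rate of user $i$ places on link $j$.*

Let $\mathcal D$ be a closed convex set with $0\in\mathcal D\subseteq\mathbb R^m_+$. Starting in $X\times\mathcal D$, the primal-dual method of [9] is

$$
\begin{aligned}
x_i^{k+1}&=\Pi_{X_i}\big(x_i^k+\alpha_i^kg_i^k\big), & g_i^k&=\nabla U_i(x_i^k)-\nu_i^kx_i^k-p_i^k,\\
\lambda^{k+1}&=\Pi_{\mathcal D}\big(\lambda^k+\tau(d(x^k)-\epsilon\lambda^k)\big), & p^k&=\nabla c(x^k)+\sum_{j=1}^m\lambda_j^k\nabla d_j(x^k).
\end{aligned}\tag{2.1}
$$

The block $p_i^k$ is the price seen by user $i$. The operator's parameters $\tau>0$ and $\epsilon\ge0$ are constant. The users' parameters are subject only to

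$$
\alpha\le\alpha_i^k\le\kappa\alpha,\qquad 0\le\nu_i^k\le\nu ,
$$

where $\alpha>0$, and they may depend on the whole history. We call any resulting sequence a *$\kappa$-run*. It is *unregularized* if $\nu=\epsilon=0$.

Theorems 3.2 and 3.4 hold for every $\mathcal D$, including the compact sets used in [9]. Elsewhere we take $\mathcal D=\mathbb R^m_+$.

## 3. Efficiency Bounds.

We prove the general bound in Section 3.1 and treat feasibility in Section 3.2. Section 3.3 gives a finer bound for logarithmic utilities.

**3.1. A bound for arbitrary steplength choices.** The starting point is an estimate for one user, in which every term has a known sign.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold. In any $\kappa$-run, for all $i$, $k$ and $v\in X_i$,*

$$
U_i(v)+(p_i^k)^Tx_i^k-\kappa\Big(U_i(x_i^k)+(p_i^k)^Tv+\frac\nu4\|v\|^2\Big)
\le\frac{\|x_i^k-v\|^2-\|x_i^{k+1}-v\|^2}{2\alpha}+\frac{\kappa^2\alpha}{2}\|g_i^k\|^2. \tag{3.1}
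$$

*Proof.* Let $w=\alpha_i^k/\alpha\in[1,\kappa]$. Since the projection is nonexpansive, $w\,(g_i^k)^T(v-x_i^k)$ is at most the right side of (3.1). Concavity and the inequality $x^T(v-x)\le\|v\|^2/4$ give

$$
(g_i^k)^T(v-x_i^k)\ge\Big[U_i(v)+(p_i^k)^Tx_i^k\Big]-\Big[U_i(x_i^k)+(p_i^k)^Tv+\frac\nu4\|v\|^2\Big].
$$

Both brackets are nonnegative by the assumptions. Multiply by $w$, and use $w\ge1$ on the first bracket and $w\le\kappa$ on the second. □

Let $G$ bound $\|g^k\|$ and $\|d(x^k)-\epsilon\lambda^k\|$ for $k<K$, and put

$$
E_K=\frac1{2K}\Big(\frac{M_x^2}{\alpha}+\frac{\|\lambda^0\|^2}{\tau}\Big)+\frac{(\kappa^2\alpha+\tau)G^2}{2}+\frac{\nu M_x^2}{4}.
$$

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. For every $\kappa$-run, every feasible $y$ and every $K\ge1$,*

$$
\big\langle\kappa U(x)-c(x)\big\rangle_K\ \ge\ \frac1\kappa U(y)-c(y)-E_K. \tag{3.2}
$$

*In particular, if $c=0$, then $\langle U(x)\rangle_K\ge U^*/\kappa^2-E_K/\kappa$.*

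*Proof.* Take (3.1) at $v=y_i$ with weight $1/\kappa$, and at $v=0$ with weight $1-1/\kappa$. Add these, sum over $i$ and average over $k$. The distances telescope, and we obtain

$$
\frac1\kappa U(y)-\kappa\langle U(x)\rangle_K\le\big\langle p^T(y-x)\big\rangle_K+\frac{M_x^2}{2\alpha K}+\frac{\kappa^2\alpha G^2}2+\frac{\nu M_x^2}4. \tag{3.3}
$$

By convexity and $d(y)\le0$,

$$
(p^k)^T(y-x^k)\le c(y)-c(x^k)-(\lambda^k)^Td(x^k).
$$

Since $0\in\mathcal D$, the dual step satisfies

$$
\|\lambda^{k+1}\|^2\le\|\lambda^k\|^2+2\tau(\lambda^k)^Td(x^k)+\tau^2\|d(x^k)-\epsilon\lambda^k\|^2. \tag{3.4}
$$

Averaging the last two relations gives

$$
\big\langle p^T(y-x)\big\rangle_K\le c(y)-\langle c(x)\rangle_K+\frac{\|\lambda^0\|^2}{2\tau K}+\frac{\tau G^2}{2}. \tag{3.5}
$$

Substituting (3.5) in (3.3) proves the claim. □

**3.2. Multipliers and feasibility.** If $\mathcal D$ is compact, then $G$ can be chosen independently of the run. The next result shows that this is also true for the orthant when the steps are small.

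**Proposition 3.3.** *Let Assumptions 1 and 2 hold, with $\mathcal D=\mathbb R^m_+$ and $\nu,\epsilon\le1$. Fix $\kappa$, $\tau/\alpha$ and $\lambda^0$. There are $M$ and $\alpha_0>0$ such that every $\kappa$-run with $\alpha\le\alpha_0$ satisfies $\|\lambda^k\|\le M$ for all $k$, and*

$$
d_j(\langle x\rangle_K)\le\epsilon M+\frac{M}{\tau K}\qquad\text{for all } j \text{ and } K .
$$

*Proof.* Let $b_0=\min_j(-d_j(0))$ and $H=1+\kappa\max_XU$. Convexity and $\nabla c(x^k)^Tx^k\ge0$ give

$$
(\lambda^k)^Td(x^k)\le-b_0\|\lambda^k\|+(p^k)^Tx^k .
$$

Put $V_k=\|\lambda^k\|^2+(\tau/\alpha)\|x^k\|^2$. Combining this inequality with (3.4), and with (3.1) at $v=0$ summed over $i$, we get

$$
V_{k+1}-V_k\le2\tau\big(H-1-b_0\|\lambda^k\|+C\alpha(1+\|\lambda^k\|^2)\big),
$$

where $C$ depends only on the problem, $\kappa$ and $\tau/\alpha$. Let

$$
M^2=1+\max\{\|\lambda^0\|,H/b_0\}^2+(\tau/\alpha)M_x^2,
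$$

and choose $\alpha_0$ so that $C\alpha(1+M^2)\le1$ and $2\tau H\le1$ whenever $\alpha\le\alpha_0$.

Suppose $V_k\le M^2$. If $\|\lambda^k\|\ge H/b_0$, then $V_{k+1}\le V_k$. Otherwise $V_k\le M^2-1$ and $V_{k+1}\le V_k+1$. By induction, $V_k\le M^2$ for all $k$.

Finally, $\lambda_j^{k+1}\ge\lambda_j^k+\tau(d_j(x^k)-\epsilon M)$. Averaging and using the convexity of $d_j$ gives the last assertion. □

For example, taking $\alpha,\tau,\nu,\epsilon$ proportional to $K^{-1/2}$ makes both $E_K$ and the constraint violation $O(K^{-1/2})$.

**3.3. Logarithmic utilities.** Now consider scalar users with

$$
U_i(x_i)=r_i\log(1+x_i/a_i),\qquad r_i,a_i>0. \tag{3.6}
$$

The utilities in the case study of [9] have this form with $a_i=1$. For $\kappa>1$ define

$$
\sigma=\frac{2\log\kappa}{\kappa^2-1},\qquad S(\kappa)=\sigma-1-\log\sigma .
$$

The number $e^{S(\kappa)}$ is Specht's ratio [15] at $\kappa^2$, and $S(\kappa)\sim\frac12(\kappa-1)^2$ as $\kappa\to1$.

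**Theorem 3.4.** *Let Assumptions 1 and 2 hold, with $c=0$, utilities (3.6) and $\kappa>1$. Every $\kappa$-run satisfies*

$$
\langle U(x)\rangle_K\ge U^*-S(\kappa)\sum_{i=1}^Nr_i-E_K .
$$

*Proof.* Let $y$ be optimal, and put $\psi_i(x)=\frac1{2\kappa}(y_i-x)_+^2+\frac12(x-y_i)_+^2$. Its derivative is 1-Lipschitz, and projection on $X_i$ does not increase $\psi_i$. Hence, with $w=\alpha_i^k/\alpha$,

$$
\psi_i(x_i^{k+1})\le\psi_i(x_i^k)+\alpha w\,\psi_i'(x_i^k)g_i^k+\tfrac12\kappa^2\alpha^2(g_i^k)^2 .
$$

We drop the indices for a moment. If $x<y$, then $w\psi'g\le(y-x)(p+\nu x-U'/\kappa)$. If $x\ge y$, then $w\psi'g\le(x-y)(\kappa U'-p)$. In both cases,

$$
w\psi'g\le p(y-x)+\frac{\nu y^2}4-\frac{U'(x)}\kappa\big[(y-x)_+-\kappa^2(x-y)_+\big].
$$

Let $\rho_i^k=(a_i+y_i)/(a_i+x_i^k)$, so that $U_i'(x_i^k)(y_i-x_i^k)=r_i(\rho_i^k-1)$. Summing over $i$, averaging over $k$ and using (3.5), we obtain

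$$
\sum_ir_i\big\langle(\rho_i-1)_+-\kappa^2(1-\rho_i)_+\big\rangle_K\le\kappa E_K. \tag{3.7}
$$

For every $t>0$ we have $\log\rho\le t(\rho-1)+t-1-\log t$. Take $t=\sigma$ when $\rho\ge1$, and $t=\kappa^2\sigma$ when $\rho<1$. Both choices give $t-1-\log t=S(\kappa)$, so

$$
\log\rho\le\sigma\big[(\rho-1)_+-\kappa^2(1-\rho)_+\big]+S(\kappa).
$$

Since $U^*-U(x^k)=\sum_ir_i\log\rho_i^k$ and $\kappa\sigma\le1$, the result follows from (3.7). □

## 4. Allocations Sustained by Steplength Choices.

Section 4.1 introduces two steplength rules. Section 4.2 uses them to determine where a network can be held. Section 4.3 treats congestion costs and constraints with mixed signs.

Throughout, $\kappa>1$ and $s=\sqrt\kappa$. The constructions use

$$
\tau=h=2\pi/n,\qquad \alpha_i^k=hw_i^k,\qquad w_i^k\in[1/s,s],
$$

for a large integer $n$. A *period* is a block of indices $\ell n,\dots,(\ell+1)n-1$.

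**4.1. Two steplength rules.** A *pacemaker* is a scalar user with rate $z\in[0,4]$ and marginal utility at or near 2. It has a private link, with constraint $z\le2$ and multiplier $\lambda_0$. We write its gradient as

$$
g_0^k=2-\lambda_0^k-q^k .
$$

The term $q^k$ collects its other prices, its regularization, and the deviation of its marginal utility from 2.

Given a phase $\omega$, let $t_k=\omega+kh$ and define the tracking error

$$
e^k=(e_1^k,e_2^k)=\big(z^k-2-\sin t_k,\ \lambda_0^k-2+\cos t_k\big).
$$

Let $\chi(t)=1$ if $|\cos t|\ge1/2$, and $\chi(t)=0$ otherwise. The pacemaker starts with $e^0=0$. It uses $w_0^k=1-e_1^k/g_0^k$ when $\chi(t_k)=1$, and $w_0^k=1$ otherwise.

**Lemma 4.1.** *There are $C_0,\gamma_0>0$, depending only on $\kappa$ and $\omega$, with the following property. Let $h,\epsilon\le\gamma\le\gamma_0$. Suppose that $|q^k|\le1/8$ for $k\le K$, and that $h\sum|q^k|\le\gamma$ over the indices $k\le K$ of each period. Then $w_0^k\in[1/s,s]$ for $k\le K$, and $\|e^k\|\le C_0\gamma$ for $k\le K+1$.*

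*Proof.* While $\|e^k\|\le1/8$, we have $|g_0^k|\ge1/4$ whenever $\chi(t_k)=1$, so the rule is defined. Before projection, the update is

$$
e^{k+1}=(I+hB(t_k))e^k+hf^k,\qquad B(t)=\begin{pmatrix}-\chi(t)&-1\\1&0\end{pmatrix}, \tag{4.1}
$$

with $\|f^k\|\le|q^k|+4\epsilon+h$.

Solutions of $\dot e=B(t)e$ satisfy $\frac{d}{dt}\|e\|^2=-2\chi e_1^2$. If the norm is constant over a period, then $e_1$ vanishes on an interval. There $e_2=-\dot e_1=0$, so $e=0$. The period map of this equation therefore has norm less than one.

Since $B$ is piecewise constant, the product of the matrices $I+hB(t_k)$ over a period converges to that map as $h\to0$. For small $\gamma_0$, its norm is thus at most a fixed number below one. Products of at most $n$ of these matrices have norm at most $\exp(4\pi)$. Also, $h\sum\|f^k\|\le(1+10\pi)\gamma$ in each period. Summing a geometric series bounds the solution of (4.1) by $C_0\gamma$.

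Reduce $\gamma_0$ so that $C_0\gamma_0\le\min\{1/8,(1-1/s)/4\}$. By induction, the projections are inactive and $|w_0^k-1|\le4\|e^k\|\le1-1/s\le s-1$. □

The second rule is for a scalar user with $X_i=[0,\bar x_i]$ and a target $\hat x_i\in X_i$. Under the *holding rule*, the user starts at $\hat x_i$. It takes $w_i^k=s$ if $g_i^k(x_i^k-\hat x_i)<0$, and $w_i^k=1/s$ otherwise. Define

$$
\varphi_-(g)=\min\{g/s,sg\},\qquad\varphi_+(g)=\max\{g/s,sg\}.
$$

These functions are Lipschitz and positively homogeneous.

**Lemma 4.2.** *Let user $i$ follow the holding rule, and let $h\sum|g_i^k|\le\gamma$ over the indices $k\le K$ of each period. Suppose that over each complete period in $\{0,\dots,K\}$,*

$$
\sum\varphi_-(g_i^k)\le0\ \text{ if }\hat x_i<\bar x_i,\qquad \sum\varphi_+(g_i^k)\ge0\ \text{ if }\hat x_i>0. \tag{4.2}
$$

*Then $|x_i^k-\hat x_i|\le3s\gamma$ for $k\le K+1$.*

*Proof.* The user moves by at most $s\gamma$ within a period. If a period begins with $x_i-\hat x_i>s\gamma$, the user remains above its target throughout that period. Each step before projection is then $h\varphi_-(g_i^k)$, and projection can only lower the result. By (4.2), such a period, if complete, ends no higher than it began.

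Thus $x_i-\hat x_i\le2s\gamma$ at the start of every period, and $x_i-\hat x_i\le3s\gamma$ within it. The lower bound is symmetric. □

**4.2. Steplengths as utility weights.** An *$\eta$-extension* of a network problem adds one user, whose rate and utility are both at most $\eta$. This user loads every existing link with coefficient one and has one new private link. Each existing capacity is raised by an amount in $[0,\eta]$.

We say that a run on the extension is *within $\eta$ of $\hat x$* at time $k$ if $|x_i^k-\hat x_i|\le\eta$ for all the original users.

**Theorem 4.3.** *Consider a network problem satisfying Assumption 1. Let $\kappa>1$ and $\hat x\in X$.*

*(a) Suppose that $\hat x$ maximizes $\sum_i\theta_iU_i(x_i)$ over the feasible set, with all $\theta_i\in(1/\kappa,\kappa)$. For every $\eta>0$ there are an $\eta$-extension, a ratio $\tau/\alpha$, a starting point and $\bar\nu>0$ with the following property. For a sequence of values of $\alpha$ tending to zero, and any regularization parameters in $[0,\bar\nu]$, some $\kappa$-run is within $\eta$ of $\hat x$ at all times. The added utility can be taken linear, or of the form (3.6) with weight $r_0\le\eta$.*

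*(b) Suppose that for every $\eta>0$, some unregularized $\kappa$-run on some $\eta$-extension is within $\eta$ of $\hat x$ at all large times. Then $\hat x$ is feasible, and it maximizes $\sum_i\theta_iU_i(x_i)$ over the feasible set for some $\theta_i\in[1/\kappa,\kappa]$.*

*Proof.* Write $u_i=U_i'(\hat x_i)>0$. Since the constraints are linear, a feasible $\hat x$ maximizes the weighted sum exactly when there is $\hat\lambda\ge0$, vanishing on the slack links, such that $\hat p=A^T\hat\lambda$ satisfies

$$
\theta_iu_i\le\hat p_i\ \text{ if }\hat x_i<\bar x_i,\qquad \theta_iu_i\ge\hat p_i\ \text{ if }\hat x_i>0. \tag{4.3}
$$

(a) Take such a $\hat\lambda$. For a small $\beta>0$, set

$$
\delta=\frac{9\beta^2}{4\pi},\qquad R=\beta^{-5},\qquad \beta_j=\beta\hat\lambda_j^{1/2}.
$$

*Step 1 (the extension).* Change units by multiplying rates by $R$ and prices by $\delta$. The utilities become $\delta R\,U_i(x_i/R)$ and the capacities become $Rb_j$. A $\kappa$-run in the new units is a $\kappa$-run in the old ones. Its primal steplengths and $\epsilon$ are multiplied by $\delta/R$, and $\tau$ and the $\nu_i^k$ are multiplied by $R/\delta$. We work in the new units, with $h\le\beta^5$ and $\nu,\epsilon\le\beta^8$.

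Add a pacemaker of phase 0 that uses every link. Give it utility $2z$, or alternatively $2\beta^{-2}\log(1+\beta^2z)$. Raise the capacity of link $j$ to $Rb_j+3-\beta_j$. In the old units, the added rate, utility, capacities and logarithmic weight all tend to zero with $\beta$. This is therefore an $\eta$-extension for small $\beta$.

Start the original links at price zero. Let each original user follow the holding rule with target $R\hat x_i$, and put $\zeta^k=x^k-R\hat x$. We prove by induction that

$$
\|e^k\|\le\beta^{7/4},\qquad\|\zeta^k\|\le\beta^{7/4}. \tag{4.4}
$$

Both errors vanish at $k=0$. Assume (4.4) for $k\le K$. All $O$ and $o$ terms below refer to $\beta\to0$. They are uniform in $K$, $h$ and the regularization parameters.

*Step 2 (the prices).* The load on link $j$ minus its capacity equals

$$
\sin t_k-1+\beta_j+e_1^k+(A\zeta^k)_j-R(b-A\hat x)_j .
$$

Let $\mu^k(\xi)$ be the sequence in Lemma 7.1 (see the appendix). The map $(\lambda,v)\mapsto(\lambda+hv)_+$ is nondecreasing in both arguments, so for $k\le K$,

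$$
\mu^k(\beta_j-\beta^{3/2})\le\lambda_j^k\le\mu^k(\beta_j+\beta^{3/2}). \tag{4.5}
$$

In detail, the upper bound follows directly from (4.4), and it gives $\epsilon\lambda_j^k\le\beta^8$. The lower bound then follows when $\hat\lambda_j>0$, since such a link has no slack. When $\hat\lambda_j=0$, the lower bound is zero.

By Lemma 7.1, the prices are $O(\beta^{3/2})$, and they vanish outside a fraction $O(\sqrt\beta)$ of each period. Over a complete period,

$$
h\sum\lambda_j^k=\tfrac92\beta^2\hat\lambda_j+o(\beta^2)=2\pi\delta\big(\hat\lambda_j+o(1)\big). \tag{4.6}
$$

Over an incomplete period, the sum is $O(\beta^2)$.

*Step 3 (the users).* These estimates allow us to apply Lemma 4.1 with $\gamma=O(\beta^2)$. The pacemaker's steplengths are therefore admissible, and $\|e^{K+1}\|=O(\beta^2)$.

For an original user, $g_i^k=\delta(u_i+o(1))-p_i^k$. When $p_i^k=0$, we have $\varphi_\pm(g_i^k)=\delta\varphi_\pm(u_i)+o(\delta)$. On the remaining fraction $O(\sqrt\beta)$ of the period, $\varphi_\pm(g_i^k)=\varphi_\pm(-p_i^k)+O(\delta)$. Hence (4.6) gives, over a complete period,

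$$
h\sum\varphi_-(g_i^k)=2\pi\delta\Big(\frac{u_i}s-s\hat p_i+o(1)\Big),\qquad
h\sum\varphi_+(g_i^k)=2\pi\delta\Big(su_i-\frac{\hat p_i}s+o(1)\Big).
$$

By (4.3) and $s^{-2}<\theta_i<s^2$, condition (4.2) holds for small $\beta$. Since also $h\sum|g_i^k|=O(\beta^2)$ in each period, Lemma 4.2 gives $\|\zeta^{K+1}\|=O(\beta^2)$.

This proves (4.4) at $K+1$ once $\beta$ is small enough, independently of $K$. Returning to the old units gives (a).

(b) Let $\eta$ be small, and let $o(1)$ refer to $\eta\to0$. If $\hat x_i>0$, then eventually $x_i^k>0$, so

$$
x_i^{k+1}\le x_i^k+\alpha\big(\kappa U_i'(x_i^k)-p_i^k\big).
$$

Averaging gives $\limsup_K\langle p_i\rangle_K\le\kappa u_i+o(1)$. In the same way, if $\hat x_i<\bar x_i$, then $\liminf_K\langle p_i\rangle_K\ge u_i/\kappa-o(1)$.

If $(A\hat x)_j<b_j$, then $\lambda_j^k=0$ eventually. If $(A\hat x)_j\ge b_j>0$, then some user with $\hat x_i>0$ loads link $j$. In that case $\limsup_K\langle\lambda_j\rangle_K$ is bounded uniformly in small $\eta$. This excludes $(A\hat x)_j>b_j$, which would make $\lambda_j^k$ grow linearly. Thus $\hat x$ is feasible.

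Take a limit point $\hat\lambda$ of the averaged prices of the original links, first as $K\to\infty$ and then as $\eta\to0$. It vanishes on the slack links. Moreover, $\hat p_i\le\kappa u_i$ if $\hat x_i>0$, and $\hat p_i\ge u_i/\kappa$ if $\hat x_i<\bar x_i$. Choosing $\theta_i=\Pi_{[1/\kappa,\kappa]}(\hat p_i/u_i)$ gives (4.3). □

**4.3. Congestion costs and mixed signs.** When $c=0$, only the product of the two factors $\kappa$ in (3.2) matters. With a congestion cost, each is needed separately.

**Proposition 4.4.** *Let $\kappa>1$ and $\kappa_1,\kappa_2>0$, with $\min\{\kappa_1,\kappa_2\}<\kappa$. There is a problem satisfying Assumptions 1 and 2, with a feasible point $y$, that has unregularized $\kappa$-runs with $\tau/\alpha$ fixed, $\alpha$ arbitrarily small, and*

$$
\kappa_1U(x^k)-c(x^k)\le\frac1{\kappa_2}U(y)-c(y)-1\qquad\text{for all }k.
$$

*Proof.* Fix $v\in(1/\kappa,\kappa)$. Take $N$ users with $x_i\in[0,R]$ and utilities $\delta vx_i/N$. Add $N$ pacemakers with utilities $2z_i$ and phases $2\pi i/N$. Their private links are the only coupling constraints. Let

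$$
c(x,z)=\delta T\log\Big(\frac1N\sum_{i=1}^N\exp\frac{x_i+z_i}{T}\Big).
$$

Its partial derivatives in $x_i$ and $z_i$ are equal and lie in $[0,\delta]$. When all $x_j$ are equal and $z_j=2+\sin(t+2\pi j/N)$, denote this derivative by $\delta P_i(t)$. The function $P_i$ does not depend on $\delta$ or on the common value of the $x_j$.

As $T\to0$, the function $P_i$ converges almost everywhere to the indicator of a set occupying $1/N$ of the period. Therefore

$$
\frac N{2\pi}\int_0^{2\pi}\varphi_\pm\Big(\frac vN-P_i(t)\Big)dt\ \longrightarrow\ (N-1)\varphi_\pm\Big(\frac vN\Big)+\varphi_\pm\Big(\frac vN-1\Big).
$$

As $N\to\infty$, the right side tends to $v/s-s<0$ for $\varphi_-$, and to $sv-1/s>0$ for $\varphi_+$. Fix $N\ge\kappa$, and then $T$, so that the integrals have these strict signs.

Let all $N$ users follow the holding rule with the same target $\ell R$, where $\ell\in\{0,1\}$. Take $\delta$ small and $h\le\delta$. Lemma 4.1 makes every tracking error $O(\delta)$, and $|g_i^k|\le\delta$ for all $k$.

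Suppose that $|x_i^k-\ell R|\le6\pi s\delta$ for all $i$ and $k\le K$. Then $g_i^k/\delta=v/N-P_i(kh)+O(\delta)$, so (4.2) holds. Lemma 4.2 with $\gamma=2\pi\delta$ extends the bound to $K+1$. The bound thus holds for all $k$, and $\delta$ can be fixed independently of $R$.

As $R\to\infty$, along this run we have

$$
U=\ell\delta Rv+O(1),\qquad c=\ell\delta R+O(1).
$$

The same formulas hold at the feasible point $y^{(\ell)}$ with $x_i=\ell R$ and $z=0$.

If $\kappa_1<\kappa$, choose $v<1/\kappa_1$, the run with $\ell=1$, and $y=y^{(0)}$. If $\kappa_2<\kappa$, choose $v>\kappa_2$, the run with $\ell=0$, and $y=y^{(1)}$. In either case the claim holds for large $R$. □

The first case with $\kappa_1=1$ shows that the net welfare $U-c$ can stay negative for any $\kappa>1$, although the idle system achieves zero. We next show that the sign condition on the constraints cannot be dropped.

**Proposition 4.5.** *Let $\kappa>1$ and $\eta>0$. There is a problem satisfying Assumption 1, with increasing linear utilities, $c=0$ and linear constraints, that has unregularized $\kappa$-runs with $\tau/\alpha$ fixed, $\alpha$ arbitrarily small, and $U(x^k)\le\eta U^*$ for all $k$.*

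*Proof.* Take two users with $x_i\in[0,R]$ and utilities $\beta^3x_i$, following the holding rule with target 0. Add two pacemakers with utilities $2z_i$ and phases $0$ and $\pi$. Impose

$$
x_1-x_2+z_1\le3-\beta,\qquad x_2-x_1+z_2\le3-\beta,
$$

with multipliers $\lambda_1,\lambda_2$ starting at zero. Let $h\le\beta^5$.

We repeat the induction (4.4), now for both tracking errors and $\zeta=(x_1,x_2)$. Each $\lambda_j$ satisfies (4.5) with $\beta_j=\beta$ and the phase of pacemaker $j$. The two prices are thus never positive at the same time, and each has $h\sum\lambda_j^k=(\frac92+o(1))\beta^2$ over a complete period.

Since $g_1^k=\beta^3-\lambda_1^k+\lambda_2^k$, and symmetrically for $g_2^k$,

$$
h\sum\varphi_-(g_i^k)=\tfrac92\beta^2\big(1/s-s+o(1)\big)<0 .
$$

Lemmas 4.1 and 4.2 with $\gamma=O(\beta^2)$ close the induction, for a small $\beta$ independent of $R$.

The total utility is therefore at most 17 along the run. The feasible point $x_1=x_2=R$, $z=0$ has utility $2\beta^3R$. Taking $R$ large proves the claim. □

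## 5. Case Study.

We apply Theorem 4.3 to two users sharing one link. The resulting extensions have three users and two links, with a routing matrix of zeros and ones.

**Corollary 5.1.** *For every $\kappa>1$, the constant $1/\kappa^2$ in Theorem 3.2 and the constant $S(\kappa)$ in Theorem 3.4 are best possible. This holds for unregularized runs on networks with three users and two links, in the limit $K\to\infty$ followed by $\alpha\to0$ with $\tau/\alpha$ fixed.*

*Proof.* By Proposition 3.3, $E_K$ vanishes in this limit.

*Linear utilities.* Let $1<v<\kappa^2$, $U_1=x_1$, $U_2=vx_2$, $X_i=[0,1]$ and $x_1+x_2\le1$. The point $\hat x=(1,0)$ is optimal for the weights $\theta=(v^{1/2},v^{-1/2})$. Theorem 4.3(a) gives runs whose total utility never exceeds $1+(v+1)\eta$. The optimal value of the extension is at least $v$. Let $\eta\to0$ and $v\to\kappa^2$.

*Logarithmic utilities.* Let $1<\kappa'<\kappa$ and $\theta=(1/\kappa',\kappa')$. Take $U_i=r_i\log(1+x_i)$ with $r_1+r_2=1$, $X_i=[0,b]$ and $x_1+x_2\le b$. For large $b$, the optimum $x^*$ and the weighted optimum $\hat x$ are given by

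$$
1+x_i^*=(b+2)r_i,\qquad 1+\hat x_i=\frac{(b+2)\theta_ir_i}{\theta_1r_1+\theta_2r_2}.
$$

Hence

$$
U(x^*)-U(\hat x)=\log\big(1+r_2(\kappa'^2-1)\big)-2r_2\log\kappa' .
$$

Choose $r_2\in(0,1)$ so that $1+r_2(\kappa'^2-1)=(\kappa'^2-1)/(2\log\kappa')$. The loss is then $S(\kappa')$. Apply Theorem 4.3(a) with a logarithmic added user of weight at most $\eta$, and let $\eta\to0$ and $\kappa'\to\kappa$. □

In these examples every iterate suffers the loss, so selecting the best iterate does not help. Table 5.1 evaluates the two constants. For logarithmic utilities, $e^{-S(\kappa)}$ is the guaranteed fraction of the optimal weighted geometric mean of the quantities $1+x_i/a_i$, with the mean taken over users and time.

| $\kappa$ | 1.1 | 1.5 | 2 | 4 |
|---|---|---|---|---|
| General utilities, $1/\kappa^2$ | 0.826 | 0.444 | 0.250 | 0.063 |
| Logarithmic utilities, $e^{-S(\kappa)}$ | 0.995 | 0.922 | 0.791 | 0.418 |

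TABLE 5.1. *Exact worst-case fractions retained when $c=0$.*

## 6. Summary and conclusions.

We have studied the multiuser primal-dual method when users choose their steplengths freely from a range of ratio $\kappa$ and the operator's steplength is constant. The main findings are as follows.

(1) *Efficiency:* For resource sharing problems with small steps and regularization, the average allocation is feasible and the loss is controlled by $\kappa$ alone. The worst-case efficiency without a congestion cost is exactly $1/\kappa^2$. The bounds for congestion costs and for logarithmic utilities are also sharp.

(2) *Sustained allocations:* In a network with one negligible oscillating user, a steplength ratio $\kappa$ lets each user act as though its utility were multiplied by any factor between $1/\kappa$ and $\kappa$.

(3) *Signs:* With constraint coefficients of both signs, any $\kappa>1$ permits an arbitrarily large relative loss.

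Our constructions start at the allocation that they sustain. It remains open which of these allocations can be reached from an idle network, and what the exact efficiency is when the links also vary their steplengths.

## 7. Appendix.

**Lemma 7.1.** *Let $\omega\in\{0,\pi\}$, $h=2\pi/n$ and $t_k=\omega+kh$. Define*

$$
\mu^0(\xi)=0,\qquad\mu^{k+1}(\xi)=\big(\mu^k(\xi)+h(\sin t_k-1+\xi)\big)_+ .
$$

*If $\xi\le0$, the sequence is zero. If $\xi>0$ is small and $h\le\xi^3$, it has period $n$, and it vanishes unless $t_k$ is within $3\sqrt{2\xi}$ of $\pi/2$ modulo $2\pi$. Moreover, with absolute implied constants,*

$$
\max_k\mu^k(\xi)=O(\xi^{3/2}),\qquad h\sum_{k=0}^{n-1}\mu^k(\xi)=\tfrac92\xi^2+O(\xi^3).
$$

*Proof.* The case $\xi\le0$ is immediate. In general,

$$
\mu^k=\max_{0\le l\le k}h\sum_{j=l}^{k-1}(\sin t_j-1+\xi).
$$

During the first period, this differs by $O(h)$ from $\mu(t_k)$, where

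$$
\mu(t)=\max_{\omega\le u\le t}\int_u^t(\sin t'-1+\xi)\,dt'.
$$

Let $t^*$ be the point of that period where the sine equals one, and write $t=t^*+\sqrt{2\xi}\,v$. For $|v|\le3$, the integrand is $\xi(1-v^2+O(\xi))$. For $|v|\ge2$ within the period, it is at most $-2\xi$. Thus $\mu^k=0$ until $v$ reaches $-2$, and for $|v|\le3$,

$$
\mu(t)=\xi\sqrt{2\xi}\,\big(Q(v)+O(\xi)\big),\qquad
Q(v)=\begin{cases}\frac13(v+1)^2(2-v),&-1\le v\le2,\\0,&\text{otherwise.}\end{cases}
$$

At the first grid point with $v\ge2$, we have $\mu^k=O(\xi^{5/2})$. The sequence then falls by at least $2\xi h$ per step until it reaches zero. This happens before $v=3$, and it remains zero to the end of the period. Periodicity and the bounds on the support and the maximum follow.

Finally, $\int Q=9/4$, so the sum equals $2\xi^2\cdot\frac94+O(\xi^3)$. □
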